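# Exact Sparse Pathwise Conditioning of Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matheron's rule turns a draw from a Gaussian process prior into a draw from the posterior by adding one kernel basis function per observation. Updates with fewer terms are treated as approximations. We show that they can be exact, provided the choice of basis functions may depend on the prior draw. Consider a Matérn-$\nu$ prior in $d$ dimensions and $n$ well-spread observations generated by the model. The smallest expected number of terms in an exact update is of order $n^{d/(2\nu+d)}$ when $\nu>d/2$, and of order $n^{1-\nu/d}$ when $\nu<d/2$. These rates hold for Gaussian, Student-$t$, logistic, probit, and Poisson likelihoods. For Gaussian likelihoods, an explicit randomized thinning of Matheron's update attains them, and the sharp rate for worst-case bounded data is $n^{d/(\nu+d)}$.

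## 1. Introduction

A posterior sample is most useful when it comes as a function that can be evaluated anywhere. Pathwise conditioning (Wilson et al., 2021) supplies one. Given a prior draw $f$ and observations $\mathbf y$ with noise variance $\sigma^2$, Matheron's rule returns

$$
f+\sum_{i=1}^n v_i\,k(\cdot,x_i),\qquad \mathbf v=(\mathbf K+\sigma^2\mathbf I)^{-1}(\mathbf y-\mathbf f_n-\boldsymbol\varepsilon),\qquad \boldsymbol\varepsilon\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I). \tag{1}
$$

Every later evaluation pays for $n$ kernel terms. The usual remedy is a sparse update built on inducing points, which samples from a different distribution.

In terms of distributions, this loss seems unavoidable, since the posterior mean generally involves all $n$ basis functions. An individual path, however, only needs to have the right law. When the data shift a distribution slightly, we may move every path slightly, as (1) does. We may also leave most paths alone and move a few of them a long way. This suggests a question that only makes sense pathwise: *how many basis functions must be added to a prior draw to obtain an exact posterior draw?*

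For Matérn priors, the answer is governed by

$$
R_n=\begin{cases} n^{d/(2\nu+d)} & \nu>d/2,\\ n^{1/2}\log n & \nu=d/2,\\ n^{1-\nu/d} & \nu<d/2.\end{cases}
$$

On average, $\mathcal O(R_n)$ terms suffice for every design. For well-spread designs and $\nu\ne d/2$, no update does better, wherever it places its centers. At $\nu=d/2$, our bounds differ by at most a logarithm.

Section 2 defines exact updates and reviews earlier work. Section 3 proves that sparse ones exist, and Section 4 constructs them for Gaussian likelihoods. Section 5 gives lower bounds, and Section 6 closes with what remains open.

**Notation.** The kernel $k$ is strictly positive definite, satisfies $k(x,x)\le1$, and has reproducing kernel Hilbert space $\mathcal H$. The inputs $x_1,\dots,x_n$ are distinct, with kernel matrix $\mathbf K$, and $\mathbf f_n=(f(x_i))_i$. For $\mathbf u\in\mathbb R^n$, we write $k_{\mathbf u}=\sum_iu_ik(\cdot,x_i)$ and $\|\mathbf u\|_{\mathbf A}^2=\mathbf u^\top\mathbf A\mathbf u$. Constants hidden by $\lesssim$ and $\asymp$ depend only on the kernel, the likelihood, and, in Section 5, a spread parameter $\lambda$.

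## 2. Conditioning via exact updates

### 2.1 Models and updates

The model draws $g\sim\mathcal{GP}(0,k)$, followed by conditionally independent observations $y_i\sim p(\cdot\mid g(x_i))$. We assume that $t\mapsto p(y\mid t)$ is positive, bounded, and continuously differentiable for each $y$. We also assume that the scores

$$
s_i=\partial_t\log p(y_i\mid t)\big|_{t=g(x_i)}
$$

satisfy $\mathbb E(s_i\mid g)=0$ and $\mathbb E s_i^2\le\mathcal I$ for a constant $\mathcal I$. It follows that $\mathbb E(\mathbf s\mathbf s^\top)\preceq\mathcal I\,\mathbf I$. All five likelihoods named in the abstract qualify, with the log link in the Poisson case.

Fix $\mathbf y$. An *exact update* is a pair of jointly distributed random functions $(f,\Delta)$ such that

$$
f\sim\mathcal{GP}(0,k),\qquad \Delta=\sum_{j=1}^Mv_j\,k(\cdot,z_j),\qquad f+\Delta\overset{\mathrm d}{=}(g\mid\mathbf y).
$$

The size $M$, the weights $v_j$, and the *centers* $z_j$ may all be random. Our object of study is

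$$
m(\mathbf y)=\inf\{\mathbb EM:(f,\Delta)\text{ is an exact update}\}.
$$

We write $\mathbb E\,m(\mathbf y)$ for its average under the model. Our bounds on this average come from pointwise bounds by measurable functions, so it may be read as either an inner or an outer expectation.

By a *Matérn model*, we mean that the inputs lie in $[0,1)^d$ and that

$$
k(x,x')=\int_{\mathbb R^d} e^{\mathrm i\omega^\top(x-x')}S(\omega)\,\mathrm d\omega,\qquad S(\omega)\propto(\kappa^2+|\omega|^2)^{-\nu-d/2},
$$

where $S$ is a probability density. Centers may lie anywhere in $\mathbb R^d$. Here $\mathcal H$ is the Sobolev space of order $\nu+d/2$. By rescaling, a smooth function $\phi$ supported in a ball of radius $\mathcal O(r)$, with $r\le1$, satisfies

$$
|\partial^\beta\phi|\lesssim a\,r^{-|\beta|}\ \text{ for all }|\beta|\le\lceil\nu+d/2\rceil\quad\Longrightarrow\quad\|\phi\|_{\mathcal H}\lesssim a\,r^{-\nu}. \tag{2}
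$$

### 2.2 Centers chosen in advance

Given $\psi\in\mathcal H$, choose finite sums $\sum_la_{jl}k(\cdot,t_{jl})$ within distance $2^{-j}$ of $\psi$, and put $W_\psi(f)=\lim_j\sum_la_{jl}f(t_{jl})$. The limit exists almost surely under the prior, and hence under the posterior. Under the prior, it is a centered Gaussian with variance $\|\psi\|_{\mathcal H}^2$ and covariance $\psi(x)$ with $f(x)$. The reproducing property gives

$$
W_\psi(f+\Delta)-W_\psi(f)=\sum_jv_j\,\psi(z_j). \tag{3}
$$

An update can therefore change $W_\psi$ only by placing a center in the support of $\psi$. This explains why conventional sparse updates are never exact.

**Proposition 1.** *Consider a Matérn model with Gaussian likelihood, and fix $\mathbf y$. If the set of centers of an exact update is independent of $f$, then it almost surely contains all $n$ inputs.*

*Proof.* Otherwise, some ball around some $x_i$ is free of centers with probability $q>0$. Let $\psi$ be smooth and supported in this ball, with $\psi(x_i)=1$. By (3) and independence,

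$$
\mathbb P(W_\psi(f+\Delta)>t)\ge q\,\mathbb P(W_\psi(f)>t)\qquad\text{for all }t.
$$

Both variables are Gaussian. The first has strictly smaller variance, because $W_\psi(g)$ is correlated with $y_i$. Letting $t\to\infty$ gives a contradiction. ∎

### 2.3 Historical remarks

The closest earlier results concern the variational approximation of Titsias (2009). For inducing variables chosen without reference to $\mathbf y$, Burt et al. (2019, 2020) show that the expected Kullback–Leibler divergence to the posterior lies between $t/(2\sigma^2)$ and $t/\sigma^2$, where $t$ is the trace of the Nyström residual. With Matérn eigenvalue decay, this makes $n^{d/(2\nu)}$ inducing variables the threshold for vanishing divergence. That number is sublinear only when $\nu>d/2$.

Nieman et al. (2022) show that $n^{d/(2\nu+d)}$ spectral inducing variables suffice for the weaker goal of preserving contraction rates. Baptista et al. (2026) study transport maps that generalize Matheron's rule and act along a fixed finite-dimensional subspace. In all of these works, the directions of the update are chosen before the prior is sampled.

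Several of our tools are borrowed. Transport inequalities for the Hamming distance go back to Marton (1986), and Ley et al. (2017) compare priors with posteriors through the score. Section 3.1 uses the Gaussian rotation argument of Maurey and Pisier (Pisier, 1986). Section 3.2 combines interpolative skeletons (Cheng et al., 2005) with vanishing moments on point clouds (Tausch and White, 2003; Harbrecht and Multerer, 2022). The resulting three-regime sum is familiar from empirical Wasserstein distances (Fournier and Guillin, 2015). Section 4 iterates the reflection coupling used by Bou-Rabee et al. (2020).

## 3. Sparse updates for general likelihoods

Write $f=f^\perp+k_{\boldsymbol\alpha}$, where $\boldsymbol\alpha=\mathbf K^{-1}\mathbf f_n$ has law $\gamma=\mathcal N(\mathbf 0,\mathbf K^{-1})$ and is independent of $f^\perp$. Conditioning on $\mathbf y$ preserves both this independence and the law of $f^\perp$. It replaces $\gamma$ by

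$$
\mu(\mathrm d\mathbf a)\propto\prod_ip\big(y_i\mid(\mathbf K\mathbf a)_i\big)\,\gamma(\mathrm d\mathbf a).
$$

Any coupling $(\boldsymbol\alpha,\boldsymbol\alpha')$ of $\gamma$ and $\mu$, drawn independently of $f^\perp$, thus gives an exact update $\Delta=k_{\boldsymbol\alpha'-\boldsymbol\alpha}$. We seek a coupling under which few coordinates differ.

### 3.1 A transport inequality

For $Z\subseteq\{1,\dots,n\}$, let $|\mathbf u|_Z$ count the nonzero coordinates of $\mathbf u$ outside $Z$. Define the seminorm

$$
N_Z(\mathbf v)=\inf\Big\{\sum_j|\mathbf u_j|_Z\,\|\mathbf u_j\|_{\mathbf K}:\ \mathbf v=\sum_j\mathbf u_j\Big\},
$$

where the sums are finite.

**Theorem 2.** *For any kernel, any $Z$, and any $\mathbf y$ with $\mathbb E(\|\mathbf s\|_2\mid\mathbf y)<\infty$, there is an exact update with centers among the inputs and*

$$
\mathbb EM\le|Z|+\sqrt{\pi/8}\ \mathbb E\big(N_Z(\mathbf s)\mid\mathbf y\big).
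$$

*Proof.* We use Kantorovich–Rubinstein duality in the following form (Villani, 2003, Theorems 1.3 and 1.14). For a bounded, lower semicontinuous metric on a Polish space, the least expected distance over couplings of two laws is attained. It equals the supremum of the difference of their integrals over measurable 1-Lipschitz functions.

Apply this to the Hamming metric on the coordinates outside $Z$, and draw the coordinates in $Z$ from their conditional laws. It then suffices to prove

$$
\int F\,\mathrm d\mu-\int F\,\mathrm d\gamma\le\sqrt{\pi/8}\int N_Z(\mathbf s)\,\mathrm d\mu
$$

for bounded measurable $F$ satisfying $|F(\mathbf a+\mathbf u)-F(\mathbf a)|\le|\mathbf u|_Z$.

For $0<\theta<\pi/2$, let $G_\theta(\mathbf a)=\mathbb EF(\mathbf a\cos\theta+\boldsymbol\alpha\sin\theta)$ with $\boldsymbol\alpha\sim\gamma$. This is the Ornstein–Uhlenbeck semigroup at time $-\log\cos\theta$. It has bounded derivatives in $\mathbf a$, and

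$$
\partial_\theta G_\theta=\tan\theta\,\big(\operatorname{tr}(\mathbf K^{-1}\nabla^2G_\theta)-\mathbf a^\top\nabla G_\theta\big).
$$

The log-density of $\mu$ has gradient $\mathbf K(\mathbf s-\mathbf a)$, and both $\mathbf s$ and $\mathbf a$ are $\mu$-integrable. Integration by parts gives

$$
\frac{\mathrm d}{\mathrm d\theta}\int G_\theta\,\mathrm d\mu=-\tan\theta\int\mathbf s^\top\nabla G_\theta\,\mathrm d\mu. \tag{4}
$$

Fix $\mathbf u\ne\mathbf 0$ and put $\zeta=\mathbf u^\top\mathbf K\boldsymbol\alpha/\|\mathbf u\|_{\mathbf K}$. Differentiating the Gaussian density shows that

$$
\mathbf u^\top\nabla G_\theta(\mathbf a)=\cot\theta\,\|\mathbf u\|_{\mathbf K}\,\mathbb E\big[\zeta F(\mathbf a\cos\theta+\boldsymbol\alpha\sin\theta)\big].
$$

The variable $\zeta$ is standard normal and independent of $\boldsymbol\alpha-\zeta\mathbf u/\|\mathbf u\|_{\mathbf K}$. Given the latter, the argument of $F$ moves on a line parallel to $\mathbf u$, so $F$ stays in an interval of length $|\mathbf u|_Z$. Subtracting the midpoint of that interval bounds the expectation in absolute value by $\frac12|\mathbf u|_Z\mathbb E|\zeta|=|\mathbf u|_Z/\sqrt{2\pi}$.

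Summing over a decomposition of $\mathbf s$ yields $|\mathbf s^\top\nabla G_\theta|\le\cot\theta\,N_Z(\mathbf s)/\sqrt{2\pi}$, and the trigonometric factors in (4) cancel. Finally, $G_\theta$ tends in $L^1(\gamma)$ to $F$ as $\theta\to0$, and to $\int F\,\mathrm d\gamma$ as $\theta\to\pi/2$. Since $\mathrm d\mu/\mathrm d\gamma$ is bounded, integrating (4) over $(0,\pi/2)$ proves the claim. ∎

Let $\mathcal P_Z(x)$ be the prior standard deviation of $g(x)$ given $(g(x_j))_{j\in Z}$.

**Corollary 3.** *Under the same assumptions,*

$$
m(\mathbf y)\le|Z|+\sum_i\mathcal P_Z(x_i)\,\mathbb E(|s_i|\mid\mathbf y).
$$

*In particular, if $k$ is continuous on a compact space, then $\mathbb E\,m(\mathbf y)=o(n)$ uniformly over designs.*

*Proof.* Split the coordinate vector $\mathbf e_i$ into its kriging weights on $Z$ and a remainder. This shows that $N_Z(\mathbf e_i)\le\mathcal P_Z(x_i)$, which gives the first claim. For the second, let $Z$ index a maximal $\epsilon$-separated subset of the functions $k(\cdot,x_i)$ in $\mathcal H$. By compactness, $|Z|$ is bounded in terms of $\epsilon$ alone, while the sum has expectation at most $\epsilon n\sqrt{\mathcal I}$. ∎

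### 3.2 Multiscale decompositions

From here on, the model is Matérn. Let $L=\lceil2\nu\rceil+d$, and let $D$ be the dimension of the space of polynomials of degree at most $L$. Call $\mathbf u\in\mathbb R^n$ *balanced* if $\sum_iu_iP(x_i)=0$ for every such polynomial $P$. Write $x_Q$ for the midpoint of a cube $Q$ and $h_Q$ for its side.

**Lemma 4.** *Let $\mathbf u$ be balanced and supported on the inputs in a cube $Q$ of side $h$, with $\|\mathbf u\|_1\lesssim1$. Put $\hat u(\omega)=\sum_ju_je^{-\mathrm i\omega^\top(x_j-x_Q)}$. Then*

$$
|\hat u(\omega)|\lesssim\min(1,h|\omega|)^{L+1},\qquad|k_{\mathbf u}(x)|\lesssim\frac{h^{2\nu}}{(1+|x-x_Q|/h)^{d}},\qquad\|\mathbf u\|_{\mathbf K}\lesssim h^\nu.
$$

*Proof.* Translate so that $x_Q=0$, and let $|\beta|\le d$. All derivatives of $\hat u$ up to order $L$ vanish at the origin, so Taylor's theorem gives

$$
|\partial^\beta\hat u(\omega)|\lesssim h^{|\beta|}\min(1,h|\omega|)^{L+1-|\beta|}.
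$$

This includes the first bound. We also have $|\partial^\beta S(\omega)|\lesssim|\omega|^{-2\nu-d-|\beta|}$. Leibniz's rule and rescaling give $\int|\partial^\beta(\hat uS)|\lesssim h^{2\nu+|\beta|}$, where integrability at the origin follows from $L+1>2\nu+d$. Integrating by parts in $k_{\mathbf u}(x)=\int e^{\mathrm i\omega^\top x}\hat uS$ now yields $|x^\beta k_{\mathbf u}(x)|\lesssim h^{2\nu+|\beta|}$, and hence the second bound. The third follows from $\|\mathbf u\|_{\mathbf K}^2=\sum_iu_ik_{\mathbf u}(x_i)$. ∎

Any finite family of vectors in $\mathbb R^D$ has a *skeleton*: a subfamily of at most $D$ vectors that represents every member with coefficients in $[-1,1]$. To find one, choose from the family a basis of its span with maximal volume, and apply Cramer's rule.

For each dyadic cube $Q\subseteq[0,1)^d$ that contains inputs, take a skeleton of the vectors $(x_i^\beta)_{|\beta|\le L}$ with $x_i\in Q$. Make this choice depend only on the set of inputs in $Q$. For each $x_i\in Q$, we obtain a vector $\boldsymbol\pi_{Q,i}\in\mathbb R^n$ supported on the skeleton, such that $\|\boldsymbol\pi_{Q,i}\|_1\le D$ and $\mathbf e_i-\boldsymbol\pi_{Q,i}$ is balanced.

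Let $\mathbf b_{Q,i}=\boldsymbol\pi_{Q',i}-\boldsymbol\pi_{Q,i}$, where $Q'$ is the child of $Q$ containing $x_i$. Lemma 4 applies to $\mathbf b_{Q,i}$. Since $\boldsymbol\pi_{Q,i}=\mathbf e_i$ once $x_i$ is alone in $Q$, telescoping decomposes any $\mathbf v\in\mathbb R^n$ into *blocks*

$$
\mathbf v=\mathbf v_\circ+\sum_Q\mathbf v_Q,\qquad\mathbf v_\circ=\sum_iv_i\boldsymbol\pi_{[0,1)^d,i},\qquad\mathbf v_Q=\sum_{x_i\in Q}v_i\mathbf b_{Q,i}. \tag{5}
$$

Each block is supported on a set of at most $(2^d+1)D$ inputs, and this set does not depend on $\mathbf v$. At most $n$ blocks are nonzero, because $\mathbf v_Q=\mathbf 0$ unless at least two children of $Q$ contain inputs. If $\mathbf v$ is random with $\mathbb E(\mathbf v\mathbf v^\top)\preceq C\mathbf I$, then for any $\mathbf A\succeq0$,

$$
\mathbb E\|\mathbf v_Q\|_{\mathbf A}^2\le C\sum_{x_i\in Q}\|\mathbf b_{Q,i}\|_{\mathbf A}^2. \tag{6}
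$$

### 3.3 Matérn priors

Put $h_*=n^{-1/(2\nu+d)}$.

**Lemma 5.** *There are $\mathcal O(R_n)$ dyadic cubes with $h_Q>h_*$. Moreover, suppose that numbers $t_Q\ge0$, indexed by the cubes containing inputs, sum to $\mathcal O(n)$ at each scale. Then*

$$
\sum_{Q:\,h_Q\le h_*}h_Q^\nu\sqrt{t_Q}\lesssim R_n.
$$

*Proof.* Both $n^{d/(2\nu+d)}$ and $n^{1-\nu/d}$ are $\mathcal O(R_n)$ for every $\nu$. This gives the first claim. By Cauchy–Schwarz, scale $h$ contributes $\mathcal O\big(h^\nu\sqrt{n\min(n,h^{-d})}\big)$ to the sum. Scales below $n^{-1/d}$ therefore contribute $\mathcal O(n^{1-\nu/d})$ in total.

Each remaining scale contributes $\mathcal O(\sqrt n\,h^{\nu-d/2})$. This geometric series is dominated by $h\asymp h_*$ when $\nu>d/2$, and by $h\asymp n^{-1/d}$ when $\nu<d/2$. When $\nu=d/2$, it has $\mathcal O(\log n)$ equal terms. ∎

**Theorem 6.** *In a Matérn model with any design, $\mathbb E\,m(\mathbf y)\lesssim R_n$.*

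*Proof.* Decompose the score by (5). Let $Z$ be the union of the fixed supporting sets of $\mathbf s_\circ$ and of the blocks with $h_Q>h_*$, so that $|Z|\lesssim R_n$. If $Q$ contains $n_Q$ inputs, then (6) and Lemma 4 give $\mathbb E\|\mathbf s_Q\|_{\mathbf K}\lesssim h_Q^\nu\sqrt{n_Q}$. Lemma 5 yields $\mathbb EN_Z(\mathbf s)\lesssim R_n$, and Theorem 2 completes the proof. ∎

## 4. Sparsifying Matheron's rule

Theorem 6 obtains its coupling by duality. For Gaussian likelihoods, we can write one down.

### 4.1 Reflections

A Gaussian can be shifted by leaving most draws in place and reflecting the rest. We recall the standard argument.

**Lemma 7.** *Let $\boldsymbol\zeta\sim\mathcal N(\mathbf 0,\mathbf A^{-1})$ and fix $\mathbf u\ne\mathbf 0$. Put $a=\mathbf u^\top\mathbf A\mathbf u$ and $b=\mathbf u^\top\mathbf A\boldsymbol\zeta$, and let*

$$
c=\begin{cases}0&\text{with probability }\min(1,e^{b-a/2}),\\1-2b/a&\text{otherwise.}\end{cases} \tag{7}
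$$

*Then $\boldsymbol\zeta+c\mathbf u\sim\mathcal N(\mathbf u,\mathbf A^{-1})$ and $\mathbb P(c\ne0)\le\|\mathbf u\|_{\mathbf A}/\sqrt{2\pi}$.*

*Proof.* The coordinate $t=b/a$ has the density $\varphi$ of $\mathcal N(0,1/a)$ and is independent of $\boldsymbol\zeta-t\mathbf u$. Since $e^{b-a/2}=\varphi(t-1)/\varphi(t)$, the mass left in place has density $\min(\varphi(t),\varphi(t-1))$. The rest is sent from $t$ to $1-t$, after which it has density $(\varphi(t-1)-\varphi(t))_+$. These add up to $\varphi(t-1)$. The mass moved is $\int_{-1/2}^{1/2}\varphi\le\sqrt{a/(2\pi)}$. ∎

### 4.2 Gaussian updates

Let $\mathbf A=\mathbf K+\sigma^{-2}\mathbf K^2$. Given a prior draw $f$, proceed as follows.

1. Draw $\boldsymbol\varepsilon$ and compute Matheron's weights $\mathbf v$ as in (1). List the nonzero blocks of (5) as $\mathbf u_1,\dots,\mathbf u_J$. Set $\mathbf r_0=\mathbf f_n-\sigma^{-2}\mathbf K\boldsymbol\varepsilon$.
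2. For $j=1,\dots,J$, draw $c_j$ by (7) with $a=\mathbf u_j^\top\mathbf A\mathbf u_j$ and $b=\mathbf u_j^\top\mathbf r_{j-1}$. Set $\mathbf r_j=\mathbf r_{j-1}+(c_j-1)\mathbf A\mathbf u_j$.
3. Return $\Delta=\sum_jc_jk_{\mathbf u_j}$.

**Theorem 8.** *For every $\mathbf y$, this procedure is an exact update. If $\mathbf y$ is drawn from the model, then $\mathbb EM\lesssim R_n$ for every design.*

*Proof.* The posterior of the coefficients is $\mu=\mathcal N((\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf y,\mathbf A^{-1})$. Condition on the simulated data $\mathbf y'=\mathbf f_n+\boldsymbol\varepsilon$. This fixes the blocks and gives $\boldsymbol\alpha=\mathbf K^{-1}\mathbf f_n$ the posterior law for $\mathbf y'$. Hence

$$
\boldsymbol\zeta_0=\boldsymbol\alpha-(\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf y'\sim\mathcal N(\mathbf 0,\mathbf A^{-1}),\qquad\mathbf A\boldsymbol\zeta_0=\mathbf r_0.
$$

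Put $\boldsymbol\zeta_j=\boldsymbol\zeta_{j-1}+(c_j-1)\mathbf u_j$, so that $\mathbf A\boldsymbol\zeta_j=\mathbf r_j$. By Lemma 7 and induction, every $\boldsymbol\zeta_j$ has law $\mathcal N(\mathbf 0,\mathbf A^{-1})$. Since the blocks sum to $\mathbf v$,

$$
\boldsymbol\alpha+\sum_jc_j\mathbf u_j=(\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf y+\boldsymbol\zeta_J\sim\mu.
$$

The procedure never uses $f^\perp$, so the update is exact.

Lemma 7 also gives $\mathbb EM\lesssim1+\sum_Q\mathbb E\min(1,\|\mathbf v_Q\|_{\mathbf A})$. Under the model, $\mathbf y$ and $\mathbf y'$ are independent copies, so $\mathbb E(\mathbf v\mathbf v^\top)=2(\mathbf K+\sigma^2\mathbf I)^{-1}\preceq2\sigma^{-2}\mathbf I$. Define

$$
t_Q=\sum_{i=1}^n\big(1+|x_i-x_Q|/h_Q\big)^{-2d}.
$$

These numbers sum to $\mathcal O(n)$ at each scale, and $n_Q\lesssim t_Q$. Lemma 4 gives $\|\mathbf b_{Q,i}\|_{\mathbf A}^2\lesssim h_Q^{2\nu}+h_Q^{4\nu}t_Q$. By (6),

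$$
\mathbb E\|\mathbf v_Q\|_{\mathbf A}^2\lesssim h_Q^{2\nu}t_Q\big(1+h_Q^{2\nu}t_Q\big).
$$

Therefore $\mathbb E\min(1,\|\mathbf v_Q\|_{\mathbf A})\lesssim\min(1,h_Q^\nu\sqrt{t_Q})$, and Lemma 5 applies. ∎

### 4.3 Discussion

The proof shows that $\mathbb E(c_j\mid\mathbf y,\mathbf y')=1$. Matheron's update is thus a conditional average of the sparse one, and both produce the same law. The procedure needs no tolerance or target size.

The table compares our bounds with the variational threshold of Section 2.3. The first row is the setting of the empirical study in Wilson et al. (2021).

| Kernel | Inducing variables for vanishing divergence | Expected terms in an exact update |
|---|---|---|
| $\nu=5/2,\ d=4$ | $n^{4/5}$ | $n^{4/9}$ |
| $\nu=3/2,\ d=2$ | $n^{2/3}$ | $n^{2/5}$ |
| $\nu=1/2,\ d=2$ | not sublinear | $n^{3/4}$ |

The saving lies in storing and evaluating the update. Unlike a variational method, the procedure still needs the linear solve in (1). Given the skeletons, its remaining work is $\mathcal O(n^2)$: each $\mathbf K\mathbf u_j$ costs $\mathcal O(n)$, and so do $a$ and $b$ if we maintain $\sum_{i<j}(c_i-1)\mathbf K\mathbf u_i$ in place of $\mathbf r_{j-1}$.

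Exactness also presupposes an exact prior draw. The update is a Markov kernel that reads only $\mathbf f_n$, so it cannot increase the total variation error of an approximate prior on any finite set containing the inputs.

## 5. Lower bounds

Let $h_0$ be the power of two in $[n^{-1/d},2n^{-1/d})$. Call a design *spread* if at least a fixed fraction $\lambda>0$ of the dyadic cubes of side $h_0$ contain an input. Regular grids are spread, as are independent uniform inputs with probability tending to one. Throughout this section, the design is spread and $n$ is sufficiently large.

### 5.1 Local test functions

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals one on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. For a cube $Q$ of side $h\le1$, let $\psi_Q=\psi((\cdot-x_Q)/h)$. By rescaling, $\|\psi_Q\|_{\mathcal H}\asymp h^{-\nu}$.

**Lemma 9.** *For every sufficiently small dyadic $h\ge h_0$, there is a family $\mathcal Q_h$ of cubes of side $h$, with $|\mathcal Q_h|\asymp h^{-d}$, and there are vectors $\mathbf w_Q\in\mathbb R^n$ such that:*

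1. *The functions $\psi_Q$ have disjoint supports.*
2. *Each $\mathbf w_Q$ is balanced and supported in a cube of side $\mathcal O(h)$, with $\|\mathbf w_Q\|_1\lesssim1$.*
3. *For every $i$, we have $\sum_Q|w_{Q,i}|\lesssim(nh^d)^{-1}$.*
4. *On the support of $\mathbf w_Q$, the function $\psi_Q$ takes only the values $0$ and $1$, and $\sum_iw_{Q,i}\psi_Q(x_i)=1$.*

*Proof.* In at least a fraction $\lambda/2$ of the dyadic cubes of side $h$, at least a fraction $\lambda/2$ of the subcubes of side $h_0$ are occupied. Each such cube contains $\gtrsim nh^d$ inputs. Sort these cubes by the parities of their coordinates and keep the largest class, which has at least $2^{-d-1}\lambda h^{-d}$ members. This ensures the first property.

Let $\boldsymbol\rho_Q$ be the uniform probability vector on the inputs in a kept cube $Q$. Within each dyadic cube of side $C_0h$, take a skeleton of the moment vectors $(\sum_i\rho_{Q,i}x_i^\beta)_{|\beta|\le L}$. For a large enough constant power of two $C_0$, at most half of the kept cubes belong to skeletons. Let $\mathcal Q_h$ consist of the others.

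For $Q\in\mathcal Q_h$, let $\mathbf w_Q$ be $\boldsymbol\rho_Q$ minus the combination of skeleton vectors $\boldsymbol\rho_{Q'}$ that has the same moments. The remaining properties follow because the coefficients lie in $[-1,1]$, each group has $\mathcal O(1)$ cubes, and $\psi_Q$ vanishes on all other kept cubes. ∎

Let $\tau(t)=\max(-1,\min(1,t))$, and define

$$
U_Q=W_{\psi_Q}/\|\psi_Q\|_{\mathcal H},\qquad B_Q(\mathbf y)=\mathbb E\big(\tau(U_Q(g))\mid\mathbf y\big).
$$

The prior mean of $\tau(U_Q)$ is zero. Every exact update therefore satisfies

$$
|B_Q(\mathbf y)|\le\mathbb E\min\big(2,|U_Q(f+\Delta)-U_Q(f)|\big). \tag{8}
$$

By (3), the difference vanishes unless a center lies in the support of $\psi_Q$. These supports are disjoint, so

$$
m(\mathbf y)\ge\frac12\sum_{Q\in\mathcal Q_h}|B_Q(\mathbf y)|. \tag{9}
$$

We will also use Price's identity. If $(V,U)$ are standard jointly Gaussian variables with correlation $\varrho$, and $\phi$ is Lipschitz, then

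$$
\frac{\mathrm d}{\mathrm d\varrho}\mathbb E[\phi(V)\tau(U)]=\mathbb E\big[\phi'(V)\mathbb 1_{\{|U|<1\}}\big]. \tag{10}
$$

### 5.2 Data drawn from the model

**Theorem 10.** *Suppose that $\eta(t)=\mathbb P(y_i>0\mid g(x_i)=t)$ has bounded derivatives of all orders and that $\eta'>0$. Then*

$$
\mathbb E\,m(\mathbf y)\gtrsim\max\big(n^{d/(2\nu+d)},\,n^{1-\nu/d}\big).
$$

*Consequently, $\mathbb E\,m(\mathbf y)\asymp R_n$ whenever $\nu\ne d/2$.*

All five of our example likelihoods satisfy this assumption.

*Proof.* Fix $Q\in\mathcal Q_h$, and put $T=\sum_iw_{Q,i}\mathbb 1_{\{y_i>0\}}$. The correlation of $g(x_i)$ with $U_Q(g)$ is $\psi_Q(x_i)/\|\psi_Q\|_{\mathcal H}$. For $\phi=\eta$, the right side of (10) is at least $\frac12\min_{|t|\le2}\eta'(t)$, and $\mathbb E[\eta(V)\tau(U)]$ vanishes at $\varrho=0$. The fourth property in Lemma 9 therefore gives

$$
\mathbb E(TB_Q)=\sum_iw_{Q,i}\,\mathbb E\big[\eta(g(x_i))\,\tau(U_Q(g))\big]\gtrsim h^\nu. \tag{11}
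$$

Since $|T|\lesssim1$, we obtain $\mathbb E|B_Q|\gtrsim h^\nu$. Taking $h=h_0$ in (9) proves the bound $n^{1-\nu/d}$.

For the other bound, we estimate $\mathbb ET^2$. Let $\eta_j$ be the coefficients of $\eta$ in the orthonormal Hermite basis. They decay faster than any power of $j$, and

$$
\mathbb E[\eta(g(x))\eta(g(x'))]=\sum_j\eta_j^2\,k(x,x')^j.
$$

Let $\omega_1,\omega_2,\dots$ be independent with density $S$. The spectral measure of $k^j$ is the law of $\omega_1+\dots+\omega_j$, and $|\omega_1+\dots+\omega_j|\le j\max_l|\omega_l|$. By Lemma 4,

$$
\begin{aligned}
\mathbb E\Big(\sum_iw_{Q,i}\,\eta(g(x_i))\Big)^2&=\sum_{j\ge1}\eta_j^2\,\mathbb E|\hat w_Q(\omega_1+\dots+\omega_j)|^2\\
&\lesssim\sum_{j\ge1}\eta_j^2\,j^{2L+3}\int\min(1,h|\omega|)^{2L+2}S(\omega)\,\mathrm d\omega\lesssim h^{2\nu}.
\end{aligned}
$$

The conditional variance of $T$ given $g$ is at most $\|\mathbf w_Q\|_2^2\lesssim(nh^d)^{-1}$. Thus $\mathbb ET^2\lesssim h^{2\nu}$ when $h\asymp h_*$. At this scale, (11) and Cauchy–Schwarz give $\mathbb E|B_Q|\ge\mathbb EB_Q^2\gtrsim1$. By (9), $\mathbb E\,m(\mathbf y)\gtrsim h_*^{-d}=n^{d/(2\nu+d)}$. ∎

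### 5.3 Critical smoothness

When $\nu=d/2$, each of about $\log n$ scales demands $\sqrt n$ centers. These demands need not add up, since one center might serve many scales. We limit such sharing in odd dimensions, which covers every half-integer $\nu$.

**Proposition 11.** *If $d$ is odd, $\nu=d/2$, and the likelihood is Gaussian, then*

$$
\mathbb E\,m(\mathbf y)\gtrsim\sqrt n\,\frac{\log n}{\log\log n}.
$$

*Proof.* Let $h_0\le h\le h_*$ and $Q\in\mathcal Q_h$. The variable $\mathbf w_Q^\top\mathbf y$ has variance $\mathcal O((nh^d)^{-1})$ and covariance $1/\|\psi_Q\|_{\mathcal H}$ with $U_Q(g)$. Their correlation is thus $\gtrsim\sqrt n\,h^d$. Apply (10) with $V$ the standardized version of $\mathbf w_Q^\top\mathbf y$ and $\phi=\tau$, for which the right side is at least $1/3$. This gives $\mathbb E|B_Q|\gtrsim\sqrt n\,h^d$, and so

$$
\sum_{Q\in\mathcal Q_h}\mathbb E|B_Q|\gtrsim\sqrt n. \tag{12}
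$$

Choose a power of two $\Lambda\asymp\log^4n$. Take dyadic scales $h_1>\dots>h_J$ in $[h_0,h_*]$ with $h_{j+1}=h_j/(16\Lambda^2)$ and $J\asymp\log n/\log\log n$.

Consider any exact update. For each $Q\in\mathcal Q_{h_j}$ such that the support of $\psi_Q$ contains a center, fix one such center $z$. Call $Q$ *crowded* if another center $z'$ satisfies $h_j/\Lambda<|z-z'|\le\Lambda h_j$, and *isolated* otherwise.

*Crowded cubes.* Put $\delta_j=h_j/(4\Lambda)$ and $\delta_0=4\Lambda h_1$, so that $\delta_{j-1}=4\Lambda h_j$. Choose nested sets of centers $\mathcal Z_0\subseteq\dots\subseteq\mathcal Z_J$, where $\mathcal Z_j$ is maximal subject to having pairwise distances greater than $\delta_j$.

For a crowded cube at scale $h_j$, pick $a,a'\in\mathcal Z_j$ within $\delta_j$ of $z,z'$ respectively. Then $0<|a-a'|\le\delta_{j-1}/2$, and each $a$ arises from $\mathcal O(1)$ cubes. If $a\in\mathcal Z_{j-1}$, then $a'\notin\mathcal Z_{j-1}$, and $a'$ determines $a$. Hence $\mathcal O(|\mathcal Z_j\setminus\mathcal Z_{j-1}|)$ cubes are crowded at this scale, and $\mathcal O(M)$ are crowded in total.

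*Isolated cubes.* Let $Q$ be isolated, with side $h$. Put $r_-=h/\Lambda$ and $r_+=\Lambda h/6$. Choose $\bar z\in(r_-/d)\mathbb Z^d$ within $r_-$ of $z$, and let $P$ be the Taylor polynomial of $\psi_Q$ at $\bar z$ of degree $\nu-\frac12$. Fix a smooth $\chi$ that equals one for $|x|\le2$ and zero for $|x|\ge3$. Define

$$
\phi=P\,\chi\Big(\frac{\cdot-\bar z}{r_+}\Big)+(\psi_Q-P)\,\chi\Big(\frac{\cdot-\bar z}{r_-}\Big).
$$

This function agrees with $\psi_Q$ within $2r_-$ of $\bar z$, and both vanish beyond $3r_+$. By isolation, they agree at every center.

Apply (2) to the first term with $(a,r)=(\Lambda^{\nu-1/2},r_+)$, and to the second with $(a,r)=(\Lambda^{-\nu-1/2},r_-)$. We obtain $\|\phi\|_{\mathcal H}\lesssim\Lambda^{-1/2}h^{-\nu}$.

There are $\mathcal O(n\Lambda^d)$ possible pairs $(Q,\bar z)$, each defining a deterministic $\phi$. Let $\mathcal E$ be the set of paths for which $|W_\phi|>\|\phi\|_{\mathcal H}\log n$ for some such $\phi$. By a union bound, its prior probability is at most $n^{-2}$. If neither $f$ nor $f+\Delta$ lies in $\mathcal E$, then (3) shows that every isolated cube satisfies

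$$
|U_Q(f+\Delta)-U_Q(f)|=\frac{|W_\phi(f+\Delta)-W_\phi(f)|}{\|\psi_Q\|_{\mathcal H}}\lesssim\frac{\log n}{\sqrt\Lambda}\lesssim\frac1{\log n}.
$$

At most $JM$ cubes are isolated, so these differences sum to $\mathcal O(M)$.

Summing (8) over the $\mathcal O(n)$ cubes at all $J$ scales, and taking the infimum over updates, gives

$$
\sum_{j=1}^J\sum_{Q\in\mathcal Q_{h_j}}|B_Q(\mathbf y)|\lesssim m(\mathbf y)+n^{-1}+n\,\mathbb P(g\in\mathcal E\mid\mathbf y).
$$

The last term has expectation at most $1/n$. Averaging over $\mathbf y$ and using (12) completes the proof. ∎

### 5.4 Worst-case data

Exact updates remain sparse when the model is misspecified, with a different exponent.

**Theorem 12.** *For a Gaussian likelihood and every $\nu>0$,*

$$
\sup_{\mathbf y\in[-1,1]^n}m(\mathbf y)\asymp n^{d/(\nu+d)}.
$$

*The upper bound holds for all designs, whether spread or not.*

*Proof.* Take a dyadic $h\asymp n^{-1/(\nu+d)}$. Let $Z$ be the union of the skeletons from Section 3.2 at scale $h$. Then $|Z|\lesssim h^{-d}$ and $\mathcal P_Z(x_i)\le\|\mathbf e_i-\boldsymbol\pi_{Q,i}\|_{\mathbf K}\lesssim h^\nu$.

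Given $\mathbf y$, the score has mean $(\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf y$ and covariance at most $\sigma^{-2}\mathbf I$, so $\mathbb E(\|\mathbf s\|_1\mid\mathbf y)\lesssim n$. Corollary 3 gives $m(\mathbf y)\lesssim h^{-d}+nh^\nu$, which is the upper bound.

For the lower bound, let $\xi_Q$ be independent uniform signs, and put

$$
\mathbf y=\epsilon h^{-\nu}\sum_{Q\in\mathcal Q_h}\xi_Q\mathbf w_Q.
$$

By the third property in Lemma 9, $\mathbf y\in[-1,1]^n$ for a small constant $\epsilon>0$. Write $\boldsymbol\psi_Q=(\psi_Q(x_i))_i$. Since $\sum_Q\|\boldsymbol\psi_Q\|_2^2\le n$, at least half of the cubes satisfy $\|\boldsymbol\psi_Q\|_2^2\lesssim nh^d$. For each of these,

$$
\sigma^2\boldsymbol\psi_Q^\top(\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf w_Q=1-\boldsymbol\psi_Q^\top(\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf K\mathbf w_Q\ge1-\frac{\|\boldsymbol\psi_Q\|_2\|\mathbf w_Q\|_{\mathbf K}}{2\sigma}=1-\mathcal O(h^{\nu/2}).
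$$

The posterior mean of $U_Q$ is $\boldsymbol\psi_Q^\top(\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf y/\|\psi_Q\|_{\mathcal H}$. It is linear in the signs, and we have shown that the coefficient of $\xi_Q$ is $\gtrsim1$. Its absolute value is therefore $\gtrsim1$ with probability at least $1/2$.

The posterior of $U_Q$ is Gaussian with variance at most one, so $|B_Q(\mathbf y)|\gtrsim1$ on this event. Averaging the right side of (9) over the signs produces a $\mathbf y$ with $m(\mathbf y)\gtrsim h^{-d}$. ∎

## 6. Conclusion

An exact update for Matérn regression needs all $n$ basis functions if they are chosen without looking at the prior draw. Once the choice may depend on that draw, polynomially fewer suffice for every smoothness and dimension. When $\nu>d/2$, the number known to preserve the posterior's contraction rate is enough to reproduce the posterior itself.

Two matters are left unresolved. At $\nu=d/2$, our bounds differ by a factor of $\log\log n$ for Gaussian likelihoods in odd dimensions, and by $\log n$ otherwise. For non-Gaussian likelihoods, we have shown that updates with $\mathcal O(R_n)$ terms exist, but we have not given an efficient way to compute them.

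## References

R. Baptista, B. Hosseini, and A. W. Hsu. Approximating measures on function spaces: transport and truncation. arXiv:2609.17802, 2026.

N. Bou-Rabee, A. Eberle, and R. Zimmer. Coupling and convergence for Hamiltonian Monte Carlo. *Annals of Applied Probability*, 30, 2020.

D. R. Burt, C. E. Rasmussen, and M. van der Wilk. Rates of convergence for sparse variational Gaussian process regression. *International Conference on Machine Learning*, 2019.

D. R. Burt, C. E. Rasmussen, and M. van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. *Journal of Machine Learning Research*, 21, 2020.

H. Cheng, Z. Gimbutas, P.-G. Martinsson, and V. Rokhlin. On the compression of low rank matrices. *SIAM Journal on Scientific Computing*, 26, 2005.

N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 162, 2015.

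H. Harbrecht and M. Multerer. Samplets: construction and scattered data compression. *Journal of Computational Physics*, 471, 2022.

C. Ley, G. Reinert, and Y. Swan. Distances between nested densities and a measure of the impact of the prior in Bayesian statistics. *Annals of Applied Probability*, 27, 2017.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32, 1986.

D. Nieman, B. Szabó, and H. van Zanten. Contraction rates for sparse variational approximations in Gaussian process regression. *Journal of Machine Learning Research*, 23, 2022.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics*, 1206, 1986.

J. Tausch and J. White. Multiscale bases for the sparse representation of boundary integral operators on complex geometry. *SIAM Journal on Scientific Computing*, 24, 2003.

M. Titsias. Variational learning of inducing variables in sparse Gaussian processes. *Artificial Intelligence and Statistics*, 2009.

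C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.

J. T. Wilson, V. Borovitskiy, A. Terenin, P. Mostowsky, and M. P. Deisenroth. Pathwise conditioning of Gaussian processes. *Journal of Machine Learning Research*, 22, 2021.
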